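# Linearized Vector Variational Inequalities: Topology of Approximate Solutions and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

Consider a Weak Vector Variational Inequality on a compact convex subset of $R^n$, with finitely many monotone Lipschitz components, and let $WL_t$ be the set of $t$-solutions of its linearized (Minty) form. For a single component this set is convex. We show that two strongly monotone components suffice to make any compact polyhedron a retract of $WL_s$ for all $s$ between $t$ and $ct^{1/2}$. For Jacobians of convex maps we obtain the same between $t$ and $ct^{3/4}$. In these examples the operator depends on $t$ but its Lipschitz constant does not; the dimension and, for Jacobians, the number of components depend on the polyhedron. Both exponents are optimal.

Keywords: Vector variational inequality, Minty problem, approximate solution, gap function, monotonicity, connectedness

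## 1. Introduction

Vector Variational Inequalities go back to F. Giannessi [4], who also proved that, for continuous monotone operators, the weak problem and its linearized form have the same solutions [5]. M. B. Lignola and J. Morgan [9] extended this equivalence to Vector Quasi-Variational Inequalities. They attached to the two problems the sets $WQ_\varepsilon$ and $WL_\varepsilon$ of $\varepsilon$-solutions, on which their two notions of well-posedness are based. They studied the closedness of these sets and showed, using a discontinuous constraint mapping, that the sets need not be convex [9, Proposition 2.7 and Example 2.9].

When the constraint set is fixed, the topology of the exact solutions is well understood. Connectedness for strongly monotone problems is proved in [8]. For monotone problems the weak solution set can have several components [7], but then all of them are unbounded [6]. On a compact set, therefore, the exact solutions of the linearized problem form a connected set. In the scalar case its approximate solutions even form a convex set.

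We determine how far these facts, and the equivalence of the two problems, extend to approximate solutions. Let the constraint set be a fixed compact convex subset of $R^n$ of diameter at most $D$. Let the cone be $R^m_+$ and let the components of the operator be monotone and $L$-Lipschitz. Write $WQ_t$ and $WL_t$ for the sets with $\varepsilon=(t,\dots,t)$, where $0<t\le LD^2$.

For W-monotone operators, $WQ_t$ can be contracted to a point inside $WQ_\tau$ for every $\tau>t$ (Proposition 2.3). The linearized problem behaves differently.

- $WL_t$ can be contracted inside $WL_\tau$ when $\tau>2(LD^2)^{1/2}t^{1/2}$ (Proposition 3.2).
- If the operator is the Jacobian of a convex map, the reduced homology of $WL_t$ already vanishes in $WL_\tau$ for $\tau=2(LD^2)^{1/4}t^{3/4}$ (Theorem 3.4). Scalarization gives only the exponent $2/3$ (Example 3.3).
- Neither exponent can be increased. Any compact polyhedron can be a retract of all the sets $WL_s$ up to these orders of magnitude (Theorem 4.1). Disconnectedness occurs already in the plane (Example 4.4).

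The first statement adapts a standard scalar estimate; the other two are the main results. All the examples are W-monotone, and their weak problems are well-posed by [9, Proposition 3.5]. We know of no earlier example of a disconnected set $WL_\varepsilon$ for a monotone problem on a fixed compact convex set.

Section 2 collects the definitions and two topological tools. Section 3 proves the upper bounds, and Section 4 contains the constructions.

## 2. Background and Preliminaries

Let $K$ be a nonempty compact convex subset of the Euclidean space $R^n$, and let $A=(A_1,\dots,A_m)$, where each $A_i:K\to R^n$ is continuous. Throughout the paper the components are *monotone*:

$$\langle A_iu-A_iv,u-v\rangle\ge 0\qquad\forall\,u,v\in K.$$

The operator $A$ is called:

- *W-monotone*, as in [9], if all these inequalities are strict for $u\ne v$;
- *$L$-Lipschitz* if each $A_i$ is $L$-Lipschitz;
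- a *convex Jacobian* if $A_i=\nabla f_i$ on $K$, where each $f_i$ is convex and of class $C^1$ on a convex neighbourhood of $K$.

Let $\Delta$ be the unit simplex of $R^m$. For $\lambda\in\Delta$ put $A_\lambda=\sum\lambda_iA_i$ and $f_\lambda=\sum\lambda_if_i$.

We consider the problems $(WVQ)$ and $(WVL)$ of [9] with $S(u)=K$ and $C=R^m_+$. Their gap functions are

$$q(u)=\max_{v\in K}\min_i\langle A_iu,u-v\rangle,\qquad g(u)=\max_{v\in K}\min_i\langle A_iv,u-v\rangle .$$

For $\varepsilon=(t,\dots,t)$, Definitions 2.1 and 2.2 of [9] become

$$WQ_t=\{u\in K:\ q(u)\le t\},\qquad WL_t=\{u\in K:\ g(u)\le t\}.$$

One has $WQ_0=WL_0$ by [5].

Denote by $q_\lambda$ and $g_\lambda$ the same gap functions for the scalar operator $A_\lambda$. By monotonicity, $0\le g_\lambda\le q_\lambda$. Both vanish somewhere, because a continuous variational inequality on a compact convex set has a solution (see [3]). Put

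$$G(u)=\min_{\lambda\in\Delta}g_\lambda(u)$$

and, for a convex Jacobian, consider the merit function (see [11])

$$V(u)=\max_{v\in K}\min_i\,\big(f_i(u)-f_i(v)\big).$$

All these functions are continuous. The minimax theorem gives $q=\min_\lambda q_\lambda$ and $V=\min_\lambda(f_\lambda-\min_Kf_\lambda)$. Hence

$$g\le G\le q,\qquad\text{and}\qquad G\le V\ \text{ for a convex Jacobian.}\tag{1}$$

We shall use the following consequence of partitions of unity (cf. [1]).

*Selection principle.* Let $\Phi$ map a metric space $B$ to nonempty convex subsets of a Euclidean space. If $\{b: z\in\Phi(b)\}$ is open for every $z$, then $\Phi$ has a continuous selection.

**Lemma 2.1.** *Let $\Omega$ be a relatively open subset of $K\times\Delta$ such that:*

i) *for every $\lambda\in\Delta$, the set $\{u:(u,\lambda)\in\Omega\}$ is nonempty and convex;*

ii) *for every $u\in K$, the set $\{\lambda:(u,\lambda)\in\Omega\}$ is convex.*

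*Then the projection $P$ of $\Omega$ on $K$ is contractible.*

**Proof.** Choose continuous maps $\ell:P\to\Delta$ and $z:\Delta\to P$ with $(u,\ell(u))\in\Omega$ and $(z(\lambda),\lambda)\in\Omega$. By i), the segment from $u$ to $z(\ell(u))$ lies in $P$. So the identity of $P$ is homotopic to a map which factors through $\Delta$. ∎

Homology is singular homology with integer coefficients. The next lemma is a special case of the fixed point transfer of A. Dold [2]; we include the argument.

**Lemma 2.2.** *Let $B$ be a metric space and let $\varphi:B\times K\to K$ be continuous. Let $U$ be an open subset of $B\times K$ containing every $(b,y)$ such that $\varphi(b,y)=y$. Then the projection $U\to B$ is surjective in homology.*

**Proof.** Let $\pi:R^n\to K$ be the metric projection. Put $Y=B\times R^n$ and

$$\tilde U=\{(b,y)\in Y:(b,\pi y)\in U\},\qquad h(b,y)=y-\varphi(b,\pi y),\qquad F=h^{-1}(0).$$

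The set $F$ is closed and lies in the open set $\tilde U$. The projection $\tilde U\to B$ factors through $U$, so it suffices to treat $\tilde U$.

Let $O$ be the complement of a closed ball centred at $0$ and containing $K$, and let $\gamma$ generate $H^n(R^n,R^n\setminus\{0\})$. As maps of pairs $(Y,B\times O)\to(R^n,R^n\setminus\{0\})$, the maps $h$ and $(b,y)\mapsto y$ are linearly homotopic. Therefore the cap product with $h^*\gamma$ is the Thom isomorphism

$$H_{j+n}(Y,B\times O)\longrightarrow H_j(Y)\cong H_j(B).$$

By naturality and excision, this isomorphism factors through

$$H_{j+n}(Y,Y\setminus F)\cong H_{j+n}(\tilde U,\tilde U\setminus F)\longrightarrow H_j(\tilde U)\longrightarrow H_j(Y).$$

Hence $H_j(\tilde U)\to H_j(B)$ is onto. ∎

**Proposition 2.3.** *For every $\tau>0$, the following subsets of $K$ are contractible:*

i) *$\{G<\tau\}$;*

ii) *$\{V<\tau\}$, if $A$ is a convex Jacobian;*

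iii) *$\{q<\tau\}$, if $A$ is W-monotone.*

**Proof.** The functions $g_\lambda(u)$ and $f_\lambda(u)-\min_Kf_\lambda$ are continuous and separately convex in $u$ and in $\lambda$. For each $\lambda$ they vanish at some $u$. So i) and ii) follow from Lemma 2.1.

For iii) we use an implicit version of the descent for the scalar gap function in [10]. Since $q_\lambda(u)$ is convex in $\lambda$, there is a continuous map $\ell:\{q<\tau\}\to\Delta$ with $q_{\ell(u)}(u)<\tau$.

For $r\in[0,1]$, let $w(u,\lambda,r)$ be the solution of the variational inequality for $A_\lambda$ on $(1-r)u+rK$. It is unique by strict monotonicity. The map $w$ has closed graph and takes values in a compact set, so it is continuous. Moreover $w(u,\lambda,0)=u$.

For $r>0$ write $w=(1-r)u+ry$. Then $y$ minimizes $\langle A_\lambda w,\cdot\rangle$ on $K$, and monotonicity gives

$$q_\lambda(w)=(1-r)\langle A_\lambda w,u-y\rangle\le(1-r)\langle A_\lambda u,u-y\rangle\le(1-r)q_\lambda(u).$$

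Thus $w(u,\ell(u),r)$ is a homotopy in $\{q<\tau\}$. The point $w(u,\lambda,1)$ belongs to $WQ_0$ and depends only on $\lambda$, so the final map factors through $\Delta$. ∎

In particular, for a W-monotone operator the inclusion $WQ_t\subseteq WQ_\tau$ is null-homotopic whenever $\tau>t$. The same holds for $WL_t\subseteq WL_\tau$ when $g=G$. This equality is trivial for $m=1$, and it follows from the minimax theorem when $A$ is affine.

## 3. Approximate Solutions of the Linearized Problem

In this section $A$ is $L$-Lipschitz, $K$ has diameter at most $D$, and

$$\kappa=LD^2,\qquad 0<t\le\kappa .$$

**Lemma 3.1.** *Let $u\in WL_t$, $v\in K$ and $r\in\,]0,1]$. There exists an index $i$ such that*

$$\langle A_iv,u-v\rangle\le \frac tr,\qquad \langle A_iu,u-v\rangle\le \frac tr+\kappa r .$$

*If $A$ is a convex Jacobian, the same index satisfies*

$$f_i(u)-f_i(v)\le \frac tr+\frac{\kappa r^2}{2}.$$

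**Proof.** Put $v_r=u+r(v-u)$. Since $g(u)\le t$, some $i$ satisfies $\langle A_iv_r,u-v\rangle\le t/r$. The first inequality follows from monotonicity and the second from the Lipschitz condition. For the third, add the inequalities

$$f_i(u)-f_i(v_r)\le\langle A_iv_r,u-v_r\rangle+\frac{\kappa r^2}2,\qquad f_i(v_r)-f_i(v)\le\langle A_iv_r,v_r-v\rangle.\qquad ∎$$

**Proposition 3.2.** *Every $u\in WL_t$ satisfies:*

i) *$G(u)\le q(u)\le2\kappa^{1/2}t^{1/2}$;*

ii) *$G(u)\le V(u)\le\frac32\kappa^{1/3}t^{2/3}$, if $A$ is a convex Jacobian.*

*In either case, the inclusion $WL_t\subseteq WL_\tau$ is null-homotopic for every $\tau$ larger than the stated bound.*

**Proof.** Apply Lemma 3.1 with $r=(t/\kappa)^{1/2}$ and with $r=(t/\kappa)^{1/3}$, respectively. By (1), we then have $WL_t\subseteq\{G<\tau\}\subseteq WL_\tau$, and the middle set is contractible. ∎

So a $t$-solution of the vector problem is an approximate solution of some scalarized problem, with a larger tolerance. The exponent in ii) cannot be increased.

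**Example 3.3.** Let $K=[0,1]$, $0<\eta<1$, $A_1v=-(\eta-v)_+$ and $A_2v=-\eta^2$. This is a 1-Lipschitz convex Jacobian, and $g(0)\le\eta^3$. Testing with $v=\eta/2$ and $v=1$ gives

$$g_\lambda(0)\ge\eta^2\max\{\lambda_1/4,\lambda_2\}\ge\eta^2/5\qquad\forall\,\lambda\in\Delta.$$

Hence $G(0)\ge\eta^2/5$. Adding $\eta^3v$ to both components makes $A$ W-monotone and changes $g$ and $G$ by at most $\eta^3$.

Nevertheless, the homology of $WL_t$ vanishes at a lower level. The proof moves $u$ a short distance towards a point which almost dominates it. A fixed point argument chooses that point so that the move ends where $V$ is small.

**Theorem 3.4.** *Assume that $A$ is an $L$-Lipschitz convex Jacobian, and let $\tau=2\kappa^{1/4}t^{3/4}$. Then the inclusion $WL_t\subseteq WL_\tau$ induces the zero map in reduced homology. In particular, every point of $WL_t$ is joined to an exact solution by a path in $WL_\tau$.*

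**Proof.** Put

$$r=(t/\kappa)^{1/4},\qquad\theta=t/r=\kappa r^3,\qquad\delta=\theta/4,$$

so that $\tau=2\theta$. For $(u,y)\in WL_t\times K$ write $w=(1-r)u+ry$. Consider the open set

$$U=\{(u,y)\in WL_t\times K:\ f_i(y)<f_i(u)+\delta\ \ \forall i,\quad V(w)<\tau\}.$$

*Step 1. The map $U\to WL_\tau$, $(u,y)\mapsto u$, is null-homotopic.*

Let $(u,y)\in U$, $0\le\sigma\le r$ and $u_\sigma=(1-\sigma)u+\sigma y$. Given $v\in K$, choose $i$ as in Lemma 3.1. Then $\langle A_iv,u-v\rangle\le\theta$ and

$$\langle A_iv,y-v\rangle\le f_i(y)-f_i(v)\le\delta+\theta+\kappa r^2/2 .$$

Taking the convex combination of these two inequalities gives

$$\langle A_iv,u_\sigma-v\rangle\le\theta+\delta+\kappa r^3/2<\tau .$$

Therefore the segment from $u$ to $w$ lies in $WL_\tau$. The map $(u,y)\mapsto w$ takes its values in $\{V<\tau\}$. By (1) and Proposition 2.3, this is a contractible subset of $WL_\tau$.

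*Step 2. The projection $U\to WL_t$ is surjective in homology.*

For $(u,y)\in WL_t\times K$ and $z\in K$ define

$$\psi(u,y,z)=\min_i\langle A_iw,u-z\rangle,$$

$$M(u,y)=\max\{\psi(u,y,z):\ z\in K,\ f_i(z)\le f_i(u)\ \forall i\}.$$

The function $M$ is upper semicontinuous, and $M\ge0$ because $z=u$ is admissible. The function $\psi$ is continuous, and concave in $z$. Hence the selection principle applies to

$$\Phi(u,y)=\{z\in K:\ f_i(z)<f_i(u)+\delta\ \ \forall i,\quad \psi(u,y,z)>M(u,y)-\delta\}.$$

Let $\varphi$ be a continuous selection. By Lemma 2.2, it suffices to show that $\varphi(u,y)=y$ implies $(u,y)\in U$.

If $\varphi(u,y)=y$, then $f_i(y)<f_i(u)+\delta$ for all $i$. Since $u-w=r(u-y)$ and $g(u)\le t$, we also have $\psi(u,y,y)\le\theta$. Together with $y\in\Phi(u,y)$, this gives

$$M(u,y)<\theta+\delta,\qquad \langle A_iw,u-y\rangle>-\delta\quad\forall i.\tag{2}$$

Let $v\in K$. If $f_i(v)>f_i(u)$ for some $i$, then convexity gives $f_i(w)-f_i(v)<\delta$. Otherwise $v$ is admissible in the definition of $M$, so some $i$ satisfies $\langle A_iw,u-v\rangle\le M(u,y)$. For this $i$, (2) yields

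$$f_i(w)-f_i(v)\le\langle A_iw,w-v\rangle=\langle A_iw,u-v\rangle-r\langle A_iw,u-y\rangle<\theta+2\delta .$$

Thus $V(w)\le\theta+2\delta<\tau$, and $(u,y)\in U$.

By Step 2, every reduced homology class of $WL_t$ comes from $U$. By Step 1, its image in $WL_\tau$ is zero. The last assertion is the case of degree $0$, since $\emptyset\ne WL_0\subseteq WL_t$. ∎

## 4. Sharpness of the Bounds

**Theorem 4.1.** *Let $X$ be a nonempty compact polyhedron. There exist a polytope $K$, a subset $X_0$ of $K$ homeomorphic to $X$, and positive constants $L,c,t_0$ such that, for every $t\in\,]0,t_0]$:*

i) *there is an $L$-Lipschitz operator with two strongly monotone components for which $X_0$ is a retract of $WL_s$ for all $s\in[t,ct^{1/2}]$;*

ii) *there is an $L$-Lipschitz convex Jacobian with strongly monotone components, whose number depends only on $X$, for which $X_0$ is a retract of $WL_s$ for all $s\in[t,ct^{3/4}]$.*

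If $X$ has nonzero reduced homology, the inclusions $WL_t\subseteq WL_s$ are nonzero in reduced homology throughout these ranges. So the exponents in Proposition 3.2 i) and Theorem 3.4 are optimal. Taking spheres for $X$ shows that this is so in every homological degree.

We first define $K$. Take the barycentric subdivision of a triangulation of $X$. If it has $k$ vertices, realize it as a subcomplex of the unit simplex $\Sigma$ of $R^k$. We may assume $k\ne2$, since a two-point space is a retract of a three-point space.

In a barycentric subdivision, a set of vertices spans a simplex exactly when its elements are pairwise joined by edges. Number the pairs $\{j,j'\}$ of distinct vertices which are *not* joined by an edge as $l=3,\dots,N$, with $N=2$ if there are none. To the $l$-th pair associate the linear forms

$$\alpha_l^1(x)=x_j,\qquad \alpha_l^2(x)=x_{j'}.$$

Put $h=\max_{l\ge3}\min\{\alpha_l^1,\alpha_l^2\}$, with $h=0$ if $N=2$. Then $X=\{x\in\Sigma:h(x)=0\}$.

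For $y\in R^N$ let

$$\rho(y)=\sum_{l=1}^Ny_l,\qquad b_l(y)=\rho(y)-y_l,$$

and denote the unit vectors of $R^N$ by $e_l$. Define

$$K=\Sigma\times\{y\in R^N_+:\rho(y)\le1\},\qquad X_0=X\times\{0\}.$$

For $y\ge0$ we have $b_1(y)+b_2(y)\ge\rho(y)$, and so

$$\max\{b_1(y),b_2(y)\}\ge\rho(y)/2.\tag{3}$$

For $0<\eta\le1/4$ we shall construct operators whose gap function satisfies

$$g(x,0)\le4\eta^{p+1}\qquad\forall\,x\in X,\tag{4}$$

$$g(x,y)\ge\frac{\eta^{p-1}}{13}\max\{\rho(y),\eta h(x)\}\qquad\forall\,(x,y)\in K\text{ with }\rho(y)\le\eta/4.\tag{5}$$

In the two proofs below, $u=(x',y')$ is the point at which $g$ is estimated and $v=(x,y)$ is the test point.

**Lemma 4.2.** *There is an operator with two monotone components, with Lipschitz constant independent of $\eta$, which satisfies (4) and (5) with $p=1$.*

**Proof.** *A planar field.* On the half-plane $\{(a,b):a\ge0\}$ put

$$\omega(a,b)=\min\{1,(1-2b/a)_+\},\qquad \Gamma(a,b)=\omega(a,b)\,(b,-a).$$

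Here $b/a=\pm\infty$ when $a=0$ and $\pm b>0$, and $\omega(0,0)=0$.

The field $\Gamma$ equals $(b,-a)$ for $b\le0$, equals $(b-2b^2/a,\,2b-a)$ for $0<b<a/2$, and vanishes for $b\ge a/2$. It is continuous and has bounded derivative in each of these sectors, so it is Lipschitz.

For $z=(a,b)$ and $z'=(a',b')$ we have $\langle\Gamma z,z\rangle=0$ and

$$\langle \Gamma z-\Gamma z',z-z'\rangle=(\omega(z)-\omega(z'))(ab'-ba').$$

This is nonnegative because $\omega$ is a nonincreasing function of the slope $b/a$. Thus $\Gamma$ is monotone.

*The operator.* Let $P_ly=(y_l,b_l(y))$ and $\mathbf 1=(1,\dots,1)\in R^N$. For $y\in R^N_+$ define

$$Ty=\eta\mathbf 1+\sum_{l=1}^NP_l^{\top}\,\Gamma\big(P_ly-(0,\eta)\big).$$

This operator is monotone, with Lipschitz constant independent of $\eta$. Writing $\omega_l=\omega(y_l,b_l(y)-\eta)$, we have

$$\langle Ty,y'-y\rangle=\eta(\rho(y')-\rho(y))+\sum_l\omega_l\big[(b_l(y)-\eta)y'_l-y_l(b_l(y')-\eta)\big].\tag{6}$$

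Complete the list of linear forms by setting

$$\alpha_1^1=\alpha_2^2=0,\qquad\alpha_1^2(x)=\alpha_2^1(x)=\textstyle\sum_jx_j .$$

All the forms $\alpha_l^i$ take values in $[0,1]$ on $\Sigma$. For every $x\in X$ and every $l\in\{1,\dots,N\}$, at least one of $\alpha_l^1(x)$, $\alpha_l^2(x)$ is zero.

For $i=1,2$, define a skew-symmetric linear operator $J_i$ by

$$\langle J_iv,u\rangle=\eta\sum_{l=1}^N\big(y_l\alpha_l^i(x')-y'_l\alpha_l^i(x)\big)+2\big(y_i\rho(y')-y'_i\rho(y)\big),$$

and put $A_iv=J_iv+(0,Ty)$. Both components are monotone, with Lipschitz constant independent of $\eta$.

*Proof of (4).* Let $u=(x',0)$ with $x'\in X$. By (6),

$$\langle A_iv,u-v\rangle=\eta\sum_ly_l\big(\alpha_l^i(x')+\omega_l-1\big).$$

If $\rho(y)\le4\eta$, this is at most $4\eta^2$.

Suppose that $\rho(y)>4\eta$. If $\omega_l>0$, then $b_l(y)-\eta<y_l/2$, and so

$$y_l>\tfrac23(\rho(y)-\eta)>\rho(y)/2.$$

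This can happen for at most one index $l$. The terms with $\omega_l=0$ are nonpositive for both values of $i$. If there is a remaining term, choose $i$ with $\alpha_l^i(x')=0$; that term is then nonpositive too. This proves (4).

*Proof of (5).* Let $\rho'=\rho(y')\le\eta/4$ and take $v=(x',e_l)$. At this point $\omega_l=1$ and $\omega_j=0$ for $j\ne l$. So (6) gives $\langle Te_l,y'-e_l\rangle=-(1-\eta)b_l(y')$, and

$$\langle A_iv,u-v\rangle\ge\eta\alpha_l^i(x')-\eta\rho'+2\big((e_l)_i\,\rho'-y'_i\big)-(1-\eta)b_l(y').\tag{7}$$

In particular,

$$\langle A_iv,u-v\rangle\ge\eta\alpha_l^i(x')-3\rho'.\tag{8}$$

By (3), choose $l\in\{1,2\}$ with $b_l(y')\ge\rho'/2$. For $i=l$, the right-hand side of (7) is at least $b_l(y')-\eta\rho'\ge\rho'/4$. For the other value of $i$, the right-hand side of (8) equals $\eta-3\rho'\ge\rho'$. Hence $g(u)\ge\rho'/4$.

Using (8) for $l\ge3$ gives $g(u)\ge\eta h(x')-3\rho'$, which is trivial if $N=2$. Therefore $\eta h(x')\le13g(u)$, and (5) follows. ∎

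**Lemma 4.3.** *There is a convex Jacobian with $2N-1$ components, with Lipschitz constant independent of $\eta$, which satisfies (4) and (5) with $p=3$.*

**Proof.** Consider the $2N-2$ linear forms

$$\beta_l^1(x,y)=\eta^2b_l(y)\quad(l=1,2),\qquad \beta_l^i(x,y)=\eta^3\alpha_l^i(x)\quad(l\ge3,\ i=1,2).$$

They take values in $[0,\eta^2]$ on $K$. At a point of $X_0$, for each $l$ at least one of the forms $\beta_l^i$ vanishes.

Put $\xi_l(y)=\big(\eta(2-y_l)-b_l(y)\big)_+$, and take as criteria

$$f_0=-\eta^3\rho(y),\qquad f_l^i=\beta_l^i+\sum_{j\ne l}\xi_j^2 .$$

These functions are convex, and their gradients are Lipschitz uniformly in $\eta$.

*Proof of (4).* Let $u\in X_0$. If $\rho(y)\le4\eta$, then

$$\langle\nabla f_0(v),u-v\rangle=\eta^3\rho(y)\le4\eta^4.$$

Suppose that $\rho(y)>4\eta$. If $\xi_j(y)>0$, then $b_j(y)<2\eta$, and so $y_j>\rho(y)/2$. Hence there is an index $l$ such that $\xi_j(y)=0$ for all $j\ne l$. Choose $i$ with $\beta_l^i(u)=0$. Then

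$$\langle\nabla f_l^i(v),u-v\rangle=-\beta_l^i(v)\le0 .$$

*Proof of (5).* Let $\rho'=\rho(y')\le\eta/4$ and fix $l$. Choose $v=(x,e_l)$ at which all the forms $\beta_l^i$ vanish. Any $x$ will do for $l\le2$. For $l\ge3$, take a vertex of $\Sigma$ outside the $l$-th pair, which exists because $k\ne2$.

We have $\xi_j(e_l)=0$ for $j\ne l$, while

$$\langle\nabla(\xi_l^2)(e_l),y'-e_l\rangle=2\eta\big(\eta(1-y'_l)-b_l(y')\big)\ge2\eta(\eta-\rho')\ge\tfrac32\eta^2 .$$

It follows that

$$\langle\nabla f_0(v),u-v\rangle=\eta^3(1-\rho')\ge\eta^3/2,$$

$$\langle\nabla f_j^i(v),u-v\rangle\ge\tfrac32\eta^2-\eta^2=\eta^2/2\qquad(j\ne l),$$

$$\langle\nabla f_l^i(v),u-v\rangle=\beta_l^i(u).$$

Maximizing over $l$ and using (3), we obtain

$$g(u)\ge\min\Big\{\frac{\eta^3}2,\ \max_l\min_i\beta_l^i(u)\Big\}\ge\frac{\eta^2}2\max\{\rho',\eta h(x')\}.\qquad ∎$$

**Proof of Theorem 4.1.** The subcomplex $X$ is a neighbourhood retract in $\Sigma$. By compactness, there are $\delta\in\,]0,1/4]$ and a retraction $\chi$ of $\{x\in\Sigma:h(x)\le\delta\}$ onto $X$. Put $c=\delta/182$.

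Let $p=1$ in case i) and $p=3$ in case ii), and define $\eta$ by $t=7\eta^{p+1}$. Choose $t_0$ so small that $t\le t_0$ implies $t\le ct^{3/4}$ and, for both values of $p$, $\eta<\delta/78$.

Take the operator of Lemma 4.2 or Lemma 4.3, and add $\eta^{p+1}v$ to each component. The components become strongly monotone. Their Lipschitz constants remain bounded independently of $t$, and a convex Jacobian remains a convex Jacobian. Since $|\langle v,u-v\rangle|<3$ on $K\times K$, the function $g$ changes by at most $3\eta^{p+1}$.

Let $t\le s\le ct^{p/(p+1)}$, so that $s\le\delta\eta^p/26$, and consider $WL_s$ for the new operator. By (4), $X_0\subseteq WL_s$. Put

$$W=\{(x,y)\in WL_s:\rho(y)\le\eta/4\}.$$

For $(x,y)\in W$, (5) gives

$$\frac{\eta^{p-1}}{13}\max\{\rho(y),\eta h(x)\}\le s+3\eta^{p+1}<\frac{\delta\eta^p}{13}.$$

Thus $\rho(y)<\eta/4$ and $h(x)<\delta$ on $W$. In particular, $W$ is both closed and open in $WL_s$. Map each $(x,y)\in W$ to $(\chi(x),0)$, and map $WL_s\setminus W$ to one point of $X_0$. This is the required retraction. ∎

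The simplest case of the construction is already disconnected.

**Example 4.4.** Let $X$ be a point. Then $N=2$, and $K$ can be identified with the triangle $\{y\in R^2_+:y_1+y_2\le1\}$. The operator of Theorem 4.1 has two components in case i) and three in case ii).

Let $\rho(y)\le\eta/4$ and consider the feasible direction $d=(1,1)$. In case i) we have $\omega_1=\omega_2=1$, so $\langle Ty,d\rangle=0$ and

$$\langle A_iy,d\rangle=-\eta+2(2y_i-\rho(y))+\eta^2\rho(y)<0,\qquad i=1,2.$$

In case ii) we have $\xi_1,\xi_2\ge\eta$. The first component gives $-2\eta^3+\eta^4\rho(y)<0$ in the direction $d$, and the other two give at most $\eta^2-2\eta+\eta^4\rho(y)<0$.

So the region $\{\rho\le\eta/4\}$ contains no exact solution, and $WL_s$ is disconnected throughout the ranges of Theorem 4.1. A minimum point of $g$ on this region is a local minimum point on $K$, with value in $]0,t]$. Along every path from it to a solution, $g$ exceeds $ct^{1/2}$ in case i) and $ct^{3/4}$ in case ii).

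**Remark 4.5.** Multiplying $A$ by a positive constant multiplies $g$ by the same constant. Hence, if no bound on $L$ is imposed, the intervals in Theorem 4.1 can be replaced by any prescribed compact interval in $]0,+\infty[$.

Two questions on convex Jacobians are not settled here. We do not know whether the exponent $3/4$ is optimal for two criteria, nor whether the inclusion in Theorem 3.4 is always null-homotopic.
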